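# DISTRIBUTION-FREE FLUCTUATION BOUNDS OF OPTIMAL ORDER FOR KERNEL REGRESSION ESTIMATES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Universally consistent regression estimates have no distribution-free rate of convergence. We show that kernel estimates obey a distribution-free bound on their number of fluctuations instead. Consider the Nadaraya-Watson estimate with its denominator bounded away from zero and bandwidths such as $n^{-\gamma}$, $0<\gamma d<1$. Let the kernel be radial, nonincreasing and Hölder continuous, with compact support or a regular integrable tail (e.g., Epanechnikov, quartic, Gaussian). Along the whole infinite sample, the expected number of changes of size $\varepsilon$ of the estimate at a random point is at most $C(1+EY^2/\varepsilon^2)$, where $C$ does not depend on the distribution. No universally consistent estimate has a smaller worst-case order in $\varepsilon$, and none admits a uniform bound on this expectation under a moment of order less than two. A companion bound in the $L_2$ norm is uniform over every class of distributions in which $Y^2$ is uniformly integrable.

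*Key words and phrases:* Nonparametric regression estimation, kernel estimate, strong universal consistency, jump inequality, minimax lower bound, random dyadic partitions, martingale.

## 1. Introduction

Let $(X,Y),(X_1,Y_1),(X_2,Y_2),\dots$ be independent and identically distributed in $\mathbb R^d\times\mathbb R$ with $EY^2<\infty$. Write $\mu$ for the distribution of $X$, $\|\cdot\|_\mu$ for the norm of $L_2(\mu)$, and $m(x):=E(Y\mid X=x)$. Estimates $m_n$ based on the first $n$ observations are *strongly universally consistent* if

$$\|m_n-m\|_\mu\to0\quad\text{almost surely (a.s.)}\tag{1.1}$$

for every such distribution. We study the kernel estimate

$$m_n(x):=\frac{\sum_{i=1}^nY_iK_{h_n}(x-X_i)}{\max\{\delta,\sum_{i=1}^nK_{h_n}(x-X_i)\}},\qquad K_h:=K(\cdot/h),\tag{1.2}$$

with fixed $\delta\in(0,1]$.

Universal consistency was discovered by Stone (1977). For kernel estimates, Devroye and Wagner (1980) and Spiegelman and Sacks (1980) proved it in the mean, and Devroye and Krzyżak (1989) obtained (1.1) for bounded $Y$. Walk (2005) proved (1.1) for the estimate (1.2) with smooth kernels and square integrable $Y$. Further results on strong universal consistency are due to Hansmann *et al.* (2019), and a pointwise strong law to Kozek *et al.* (1998).

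These theorems are qualitative, and a distribution-free rate cannot be added to them: every estimate converges arbitrarily slowly for some distribution (Devroye (1982); Györfi *et al.* (2002), Chapter 3). Quantitative results on the path $(m_n)$, such as those of Einmahl and Mason (2005), therefore restrict the distribution. So one may ask whether the convergence has any quantitative form that holds for all distributions, and whether kernel estimates are optimal in that form.

Walk's proof suggests where to look. Its Tauberian step compares the estimates at two nearby sample sizes with each other, without reference to $m$. We make such comparisons at arbitrary sample sizes. For a real function $a$ on an ordered set, let $\nu_\varepsilon(a)$ be the supremum of all $l$ for which there are

$$s_1<t_1\le s_2<t_2\le\dots\le s_l<t_l\quad\text{with}\quad|a(t_i)-a(s_i)|\ge\varepsilon,\quad i=1,\dots,l.$$

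Put $N_\varepsilon:=\nu_\varepsilon((m_n(X))_{n\ge1})$. Let $J_\varepsilon$ be the same count for the sequence $(m_n)$ in $L_2(\mu)$. A sequence converges if and only if its counts are finite for all $\varepsilon>0$.

For a class of Hölder continuous kernels and for bandwidths of power type (Definitions 2.1 and 2.2), we prove

$$EN_\varepsilon\le C\left(1+\frac{EY^2}{\varepsilon^2}\right)\tag{1.3}$$

for all distributions of $(X,Y)$ (Theorem 2.1). Under the same conditions we bound $J_\varepsilon$, which gives a quantitative form of (1.1) (Theorem 2.2). The order $\varepsilon^{-2}$ and the moment exponent $2$ in (1.3) cannot be improved by any universally consistent estimate (Theorem 2.3). Thus the class of all distributions with $EY^2\le1$, on which the minimax error does not tend to zero, carries a nontrivial minimax problem, and the kernel estimate solves it up to a constant factor.

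Counting fluctuations where no rate exists is an old idea. See Lépingle (1976) and Pisier and Xu (1988) for martingales, and Bourgain (1989), Kachurovskii (1996) and Jones *et al.* (1998) for ergodic averages. Jump inequalities for local averages are given by Jones *et al.* (2008) for Lebesgue measure and by Zorin-Kranich (2020) for doubling measures. In statistics, Hjort and Fenstad (1992) studied how often an estimator misses its target by $\varepsilon$, for a fixed regular distribution.

From Jones *et al.* (1998) we take the comparison of averages with a dyadic martingale, and from Nazarov *et al.* (2003) the use of random partitions for nondoubling measures. Two further difficulties arise here. First, a kernel with unbounded support can draw most of its weight from far outside the bandwidth. We therefore compare with a monotone mixture of time changes of the martingale. Second, the effective local sample size need not increase with $n$, so the estimate can become noisy repeatedly. We show that the number of returns to any given size has a distribution-free exponential tail.

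Section 2 states the results. Section 3 gives the lemmas and the proofs.

## 2. Results

DEFINITION 2.1. Let $H:\mathbb R_+\to[0,1]$ be nonincreasing and Hölder continuous with $H(0)>0$. The kernel $K(x)=H(\|x\|)$ is called *admissible* if either

(K1) $H$ has compact support, or

(K2) $H>0$, $\int H(s)s^{d-1}ds<\infty$, and $t\mapsto\log H(e^t)$ is concave.

The Epanechnikov, triangular and quartic kernels satisfy (K1). The kernels $e^{-\|x\|^2}$, $e^{-\|x\|}$ and $(1+\|x\|^2)^{-\beta/2}$, $\beta>d$, satisfy (K2). The naive kernel is not admissible.

DEFINITION 2.2. Positive bandwidths $(h_n)$ are *of power type* if there are $c_0>0$ and $0\le\gamma<1/d$ such that

$$c_0(n/n')^\gamma h_n\le h_{n'}\le h_n\qquad\text{for all }n\le n'.$$

The main example is $h_n=cn^{-\gamma}$. Below, $C$ depends only on $d,K,\delta,\gamma$ and $c_0$.

THEOREM 2.1. *Let $K$ be admissible and $(h_n)$ of power type. For every distribution with $EY^2<\infty$ and every $\varepsilon>0$, the estimate (1.2) satisfies*

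$$EN_\varepsilon\le C\left[\frac{\operatorname{Var}m(X)}{\varepsilon^2}+\left(\frac{EY^2}{\varepsilon^2}\right)^{3/4}\right].$$

This implies (1.3). In particular, for any sample sizes $n_0<n_1<\dots$, however fast they grow,

$$\sum_{i\ge1}P\Big\{\max_{n_{i-1}\le n\le n_i}|m_n(X)-m_{n_{i-1}}(X)|\ge\varepsilon\Big\}\le C\Big(1+\frac{EY^2}{\varepsilon^2}\Big).$$

THEOREM 2.2. *Let $K$ be admissible, $(h_n)$ of power type, and $\varepsilon,L>0$. Put $\Psi(u):=u^2$ in case* (K1) *and $\Psi(u):=u^2\log(2+u)$ in case* (K2).

a) *If $|Y|\le L$, then $EJ_\varepsilon\le C\Psi(L/\varepsilon)$.*

b) *If $EY^2<\infty$, then for all $t>0$*

$$P\{J_\varepsilon\ge t\}\le\frac{C\Psi(L/\varepsilon)}t+\frac{C\,E(Y^2I_{[|Y|>L]})}{\varepsilon^2}.$$

*If moreover $h_n\to0$, then (1.1) holds.*

Here $I$ denotes an indicator. By b), $J_\varepsilon$ is bounded in probability uniformly over each class in which $Y^2$ is uniformly integrable, whatever the distributions of $X$. By the triangle inequality, $J_\varepsilon$ also bounds the number of rises and falls of size $\varepsilon$ of the error $\|m_n-m\|_\mu$.

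In the next theorem, $N_\varepsilon$ and $J_\varepsilon$ refer to an arbitrary sequence of estimates.

THEOREM 2.3. *Let $(\tilde m_n)$ be estimates such that $\tilde m_n(X)\to m(X)$ in probability whenever $X$ is uniform on $[0,1]^d$ and $Y$ is bounded.*

a) *For $0<\varepsilon\le1/12$ there is such a distribution with $|Y|=1$ for which both $EN_\varepsilon$ and $EJ_\varepsilon$ are at least $1/(300\varepsilon^2)$.*

b) *For $1\le q<2$ and $\varepsilon>0$, the supremum of $EN_\varepsilon$ over such distributions with $E|Y|^q\le1$ is infinite.*

Hence, among universally consistent estimates, the minimax value of $EN_\varepsilon$ over the class $\{E|Y|^q\le1\}$ is infinite for $1\le q<2$ and of exact order $\varepsilon^{-2}$, as $\varepsilon\to0$, for $q\ge2$. One kernel estimate attains this order for all small $\varepsilon$ simultaneously. We do not know whether the logarithm in Theorem 2.2 is needed in case (K2).

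The last theorem shows that the conditions on $(h_n)$ and $\delta$ cannot be dropped.

THEOREM 2.4. *Let $\mathcal U$ be the class of distributions where $X$ is uniform on some cube and $Y$ is an independent symmetric sign.*

a) *Let $K$ be admissible, $h_n$ nonincreasing and $nh_n^d$ nondecreasing. Then $\sup_{\mathcal U}EN_\varepsilon<\infty$ for all $\varepsilon>0$ if and only if $(h_n)$ is of power type.*

b) *For the Gaussian kernel with $\delta=0$ and any positive bandwidths, $\sup_{\mathcal U}EN_1=\infty$.*

For example, with the quartic kernel and $h_n=(\log(n+1)/n)^{1/d}$, the estimate is strongly universally consistent by Walk's theorem, but (1.3) fails.

## 3. Proofs

Lemmas 3.1–3.4 treat the deterministic kernel averages, Lemmas 3.5 and 3.6 the sampling error, and Lemma 3.7 large responses. In the lemmas, $K$ is admissible and $(h_n)$ is of power type. The point $x$ lies in the support of $\mu$, and $S_{x,r}$ is the closed ball with centre $x$ and radius $r$. The constants $C,c>0$ may change from line to line.

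In case (K1) we rescale the bandwidths so that $H=0$ on $[1,\infty)$. In both cases there are $b,r,\eta\in(0,1]$ and $\beta>d$ with

$$bI_{[0,r]}(s)\le H(s)\le C(1+s)^{-\beta},\qquad|H(s)-H(s')|\le C|s-s'|^\eta.\tag{3.1}$$

Indeed, in case (K2) the concave function $\log H(e^t)+td$ has an integrable exponential, so its slope is eventually negative. Put

$$D_h(x):=\int K_h(x-z)\mu(dz),\qquad A_hf(x):=\frac1{D_h(x)}\int K_h(x-z)f(z)\mu(dz).$$

On a set $Q'$ of diameter at most $rh$ we have $D_h\ge b\mu(Q')$. Splitting a cube $Q$ of side $\lambda$ into such sets gives the usual covering bound

$$\int_Q\frac{d\mu}{D_h}\le C(1+\lambda/h)^d.\tag{3.2}$$

With suprema over finite increasing sequences $(t_i)$, define

$$V_p(a)^p:=\sup\sum_i|a(t_{i+1})-a(t_i)|^p,\qquad\Phi_\varepsilon(a):=\sup\sum_i\big(|a(t_{i+1})-a(t_i)|-\varepsilon\big)_+.$$

The second quantity is the truncated variation (see Łochowski and Miłoś (2013)). It is convex in $a$. None of $V_p,\Phi_\varepsilon,\nu_\varepsilon$ increases under a monotone change of parameter. We write $V_p(a;\Gamma)$ for the variation on an interval $\Gamma$. The first lemma collects known facts.

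LEMMA 3.1. a) *For $p\ge1$,*

$$\nu_{2\varepsilon}(a+a')\le\nu_\varepsilon(a)+\frac{V_p(a')^p}{\varepsilon^p},\qquad\varepsilon\nu_{2\varepsilon}(a)\le\Phi_\varepsilon(a),\qquad\Phi_{2\varepsilon}(a+a')\le\Phi_\varepsilon(a)+\frac{V_2(a')^2}\varepsilon.$$

b) *If the index set is partitioned into intervals $\Gamma$, then*

$$V_p(a)^p\le\sum_\Gamma\Big(V_p(a;\Gamma)^p+2^p\sup_\Gamma|a|^p\Big).$$

c) *A martingale $\xi=(\xi_k)_{k\in\mathbb Z}$ satisfies $E\Phi_\varepsilon(\xi)\le2\sup_kE\xi_k^2/\varepsilon$.*

PROOF. Part a) follows from the triangle inequality and $(u-\varepsilon)_+\le u^2/\varepsilon$. For b), note that each interval takes part in at most two increments that join different intervals.

For c) it suffices to treat a finite range of $k$. Let $\sigma_0$ be its first index, and $\sigma_{i+1}$ the first $k>\sigma_i$ with $|\xi_k-\xi_{\sigma_i}|\ge\varepsilon/2$. The step function equal to $\xi_{\sigma_i}$ on $[\sigma_i,\sigma_{i+1})$ is within $\varepsilon/2$ of $\xi$. Summing over the completed steps, we get

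$$\Phi_\varepsilon(\xi)\le\sum_i|\xi_{\sigma_{i+1}}-\xi_{\sigma_i}|\le\frac2\varepsilon\sum_i|\xi_{\sigma_{i+1}}-\xi_{\sigma_i}|^2.$$

Optional stopping yields the assertion. □

Let $\omega=(\omega_i)_{i\in\mathbb Z}$ be independent and uniform on $\{0,1\}^d$. For $k\in\mathbb Z$ let $\mathcal D_k^\omega$ be the partition into the cubes

$$8d\Big(2^{-k}(v+[0,1)^d)+\sum_{i>k}2^{-i}\omega_i\Big),\qquad v\in\mathbb Z^d.$$

These partitions are nested, and each is a uniformly shifted grid. Let $P_k^\omega$ be conditional expectation under $\mu$ given $\mathcal D_k^\omega$, and $\Delta_k^\omega:=P_{k+1}^\omega-P_k^\omega$. Fix $f\in L_2(\mu)$. Then

$$f-P_k^\omega f=\sum_{j\ge k}\sum_{Q\in\mathcal D_j^\omega}I_Q\Delta_j^\omega f\tag{3.3}$$

is an orthogonal expansion.

Let $G_k(x)$ be the event that $S_{x,2^{1-k}}$ lies in one cube of $\mathcal D_k^\omega$. Its probability is at least $1/2$. Put

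$$R_k(x):=E_\omega\big(P_k^\omega f(x)\mid G_k(x)\big).$$

For $j\le k$ we have $|R_j(x)|\le\int|f|d\mu/\mu(S_{x,2^{1-k}})$.

LEMMA 3.2. $\ E_\omega\sum_k\|R_k-P_k^\omega f\|_\mu^2\le16d\|f\|_\mu^2$.

PROOF. Let $\omega'$ be an independent copy of $\omega$. Let $P_k^*$ be conditional expectation given the common refinement of $\mathcal D_k^\omega$ and $\mathcal D_k^{\omega'}$, and apply it to (3.3). The term of $Q$ has integral zero, so it is annihilated if $Q$ lies in one cube of $\mathcal D_k^{\omega'}$. For given $Q\in\mathcal D_j^\omega$, this fails with probability at most $d2^{k-j}$. Since $P_k^*$ is a contraction,

$$E_{\omega'}\sum_k\|P_k^*f-P_k^\omega f\|_\mu^2\le\sum_k\sum_{j\ge k}d2^{k-j}\|\Delta_j^\omega f\|_\mu^2\le2d\|f\|_\mu^2.$$

By symmetry, $E_{\omega,\omega'}\sum_k\|P_k^{\omega'}f-P_k^\omega f\|_\mu^2\le8d\|f\|_\mu^2$. Finally, Jensen's inequality gives $|R_k-P_k^\omega f|^2\le2E_{\omega'}|P_k^{\omega'}f-P_k^\omega f|^2$. □

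Next we split the kernel according to distance. Let

$$\psi_j(u):=\min\{1,(2-2^j\|u\|)_+\},\qquad\varphi_{k,k}:=\psi_k,\qquad\varphi_{j,k}:=\psi_j-\psi_{j+1}\quad(j<k).$$

The functions $\varphi_{j,k}$, $j\le k$, are nonnegative with sum $1$, and $\varphi_{j,k}$ vanishes outside $S_{0,2^{1-j}}$. For $h\in O_k:=(2^{-k-1},2^{-k}]$ define

$$p_h(j,x):=\frac{\int(K_h\varphi_{j,k})(x-z)\mu(dz)}{D_h(x)},\qquad B_h(x):=\sum_{j\le k}p_h(j,x)R_j(x).$$

Both $A_hf(x)$ and $B_h(x)$ are continuous in $h$ on each $O_k$, so the suprema below are measurable.

LEMMA 3.3. $\ \int V_2\big((A_hf(x)-B_h(x))_{h>0}\big)^2\mu(dx)\le C\|f\|_\mu^2$.

PROOF. For $h\in O_k$, $s\ge0$ and $j=k-s$ set

$$F_h^s(x):=\int(K_h\varphi_{j,k})(x-z)\,(f-P_j^\omega f)(z)\,\mu(dz).$$

On $G_j(x)$, the integrand vanishes outside the cube $Q\in\mathcal D_j^\omega$ containing $x$, and $P_j^\omega f=P_j^\omega f(x)$ on $Q$. Therefore

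$$A_hf(x)-B_h(x)=\sum_{s\ge0}e_h^s(x),\qquad e_h^s(x):=E_\omega\big(F_h^s(x)/D_h(x)\mid G_{k-s}(x)\big).$$

Fix $k,s,x$ and $\omega\in G_j(x)$. For $h<h'$ in $O_k$, let $w(z)$ be either $(K_h\varphi_{j,k})(x-z)$ or $((K_{h'}-K_h)\varphi_{j,k})(x-z)$. If $s\ge1$, then $\varphi_{j,k}$ vanishes on $S_{0,2^{-j-1}}$. Hence (3.1) gives $0\le w\le C2^{-\beta s}$ for all $s\ge0$. It also shows that the oscillation of $w$ on a cube of $\mathcal D_{j+l}^\omega$, $l\ge0$, is at most $C2^{\eta(s-l)}$.

Take a geometric mean of these two bounds with small weight on the second. Since $\beta>d$, the oscillation is at most $C2^{-(d+2\tau)s-2\tau l}$ for some $\tau>0$. On each such cube, $(w-\inf w)^2\le(\sup w-\inf w)\,w$. Consequently

$$\|w-P_{j+l}^\omega w\|_\mu^2\le C2^{-(d+2\tau)s-2\tau l}\int w\,d\mu.$$

Now $\int w\,\Delta_i^\omega f\,d\mu=\int_Q(w-P_i^\omega w)\Delta_i^\omega f\,d\mu$ for $i\ge j$. By (3.3) and the Cauchy-Schwarz inequality,

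$$|F_h^s|\le\alpha_Q\sqrt{D_h},\qquad|F_{h'}^s-F_h^s|\le\alpha_Q\sqrt{D_{h'}-D_h},$$

where

$$\alpha_Q:=C2^{-(d/2+\tau)s}\sum_{l\ge0}2^{-\tau l}\|I_Q\Delta_{j+l}^\omega f\|_\mu.$$

It follows that

$$\Big|\frac{F_{h'}^s}{D_{h'}}-\frac{F_h^s}{D_h}\Big|\le\alpha_Q\frac{\sqrt{D_{h'}-D_h}}{D_{h'}}+\alpha_Q\frac{D_{h'}-D_h}{\sqrt{D_h}\,D_{h'}}\le2\alpha_Q\Big(\frac1{D_h}-\frac1{D_{h'}}\Big)^{1/2}.$$

The squares of the right-hand side telescope. For the norm $W_k$ defined by $W_k(a)^2:=\sup_{O_k}|a|^2+V_2(a;O_k)^2$, we thus have

$$W_k\big(F^s(x)/D(x)\big)^2\le\frac{5\alpha_Q^2}{D_{2^{-k-1}}(x)}.$$

Jensen's inequality and (3.2) give

$$\sum_k\int W_k(e^s(x))^2\mu(dx)\le C2^{sd}E_\omega\sum_j\sum_{Q\in\mathcal D_j^\omega}\alpha_Q^2\le C2^{-2\tau s}\|f\|_\mu^2.$$

Sum over $s$ by Minkowski's inequality and apply Lemma 3.1 b). □

LEMMA 3.4. a) $\int\nu_\varepsilon\big((A_hf(x))_{h>0}\big)\mu(dx)\le C\|f\|_\mu^2/\varepsilon^2$.

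b) *In case* (K1), *$\sum_i\|A_{r_{i+1}}f-A_{r_i}f\|_\mu^2\le C\|f\|_\mu^2$ for every monotone positive sequence $(r_i)$.*

PROOF. a) Fix $x$. For $h\in O_k$ put $\pi_h(i):=\sum_{i\le j\le k}p_h(j,x)$. Thus $\pi_h(i)=0$ for $i>k$, and

$$\pi_h(i)=\frac{\int(K_h\psi_i)(x-z)\mu(dz)}{D_h(x)},\qquad i\le k.$$

We claim that $\pi_h(i)\ge\pi_{h'}(i)$ for $h<h'$. We may assume $h'\le2^{-i}$, so that the last formula applies to both sides. In case (K1) both sides equal $1$. In case (K2), concavity shows that $(K_h/K_{h'})(u)$ is a nonincreasing function of $\|u\|$, as is $\psi_i(u)$. Evaluated at $u=x-z$, these functions are nonnegatively correlated under the probability measure $K_{h'}(x-z)\mu(dz)/D_{h'}(x)$. This is the claim.

Hence the quantile $j_h(v):=\max\{i:\pi_h(i)>v\}$ is monotone in $h$ for each $v\in(0,1)$, and

$$B_h(x)=\int_0^1R_{j_h(v)}(x)\,dv.$$

Convexity gives $\Phi_{2\varepsilon}(B(x))\le\Phi_{2\varepsilon}(R(x))$. By Lemma 3.1 a) and b),

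$$\Phi_{4\varepsilon}(Af)\le\Phi_\varepsilon\big((P_k^\omega f)_k\big)+\frac4\varepsilon\sum_k|R_k-P_k^\omega f|^2+\frac1\varepsilon V_2(Af-B)^2.$$

Integrate over $x$ and $\omega$. By Lemmas 3.1 c), 3.2 and 3.3, the result is at most $C\|f\|_\mu^2/\varepsilon$. Lemma 3.1 a) converts this into the assertion.

b) Here $B_h=R_k$ on $O_k$. Write

$$A_hf=(A_hf-B_h)+(R_k-P_k^\omega f)+P_k^\omega f,$$

and use Lemma 3.3, Lemma 3.2 and the orthogonality of martingale increments. □

We turn to the sample. For fixed $x$, assign to each $n$ the integers $j,l\ge0$ with

$$2^j\le n<2^{j+1},\qquad2^{-l-1}<D_{h_n}(x)\le2^{-l}.$$

Both are nondecreasing in $n$. A maximal interval of indices on which both are constant is called a *stage*, and $t:=2^{j-l}$ is its *size*. On a stage, $t/2<nD_{h_n}(x)<2t$. Let $\ell_t(x)$ be the number of stages of size $t$. With $t$ running through the integer powers of $2$, put

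$$T(x):=\sum_t\min\{t,1/t\}^{1/4}\,\ell_t(x).$$

LEMMA 3.5. *Let $\theta:=1-\gamma d$. Then $\mu\{\ell_t>s\}\le C2^{-\theta s}$ for all $t$ and all integers $s\ge0$. Consequently $\int T^7d\mu\le C$.*

PROOF. Put $u_j:=2^jD_{h_{2^j}}$. Different stages of size $t$ have different $j$, and each such $j$ satisfies $u_j(x)>t/2$ and $u_{j+1}(x)\le2t$. Therefore

$$\mu\{\ell_t>s\}\le\sum_{j\ge0}\sum_{i>j+s}\mu\{u_j>t/2,\ u_i\le2t\}.\tag{3.4}$$

Let $\mathcal Q_j$ be the standard dyadic partition with side in $(h_{2^j}/2,h_{2^j}]$. For $Q\in\mathcal Q_j$ put $v_Q:=2^j\mu(Q)/t$, and let the function $v_j$ equal $v_Q$ on $Q$. For $Q,Q'\in\mathcal Q_j$ with lattice offset $a\in\mathbb Z^d$, put $\kappa(Q,Q'):=C(1+\|a\|)^{-\beta}$. By (3.1),

$$u_j/t\le\sum_Q\kappa(Q,Q')v_Q\qquad\text{on }Q'.$$

Fix $c>0$ with $c\sum_Q\kappa(Q,Q')\le1/4$. If $Q'$ meets $\{u_j>t/2\}$, then

$$\sum_{Q:\,v_Q>c}\min\{1,4\kappa(Q,Q')v_Q\}\ge1.$$

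Summing over $Q'$ shows that there are at most $C\sum_{Q:\,v_Q>c}v_Q^{d/\beta}$ such cubes. For each of them, Markov's inequality and (3.2) give

$$\mu(Q'\cap\{u_i\le2t\})\le Ct2^{-i}(h_{2^j}/h_{2^i})^d\le Ct2^{-j}2^{-\theta(i-j)}.$$

Put $\rho:=1-d/\beta\in(0,1)$. Since $t2^{-j}=\mu(Q)/v_Q$, we obtain

$$\mu\{u_j>t/2,\ u_i\le2t\}\le C2^{-\theta(i-j)}\int_{\{v_j>c\}}v_j^{-\rho}d\mu.\tag{3.5}$$

It remains to bound the sum over $j$ of the last integrals. Let $\sigma(x)$ be the first $j$ with $v_j(x)>c$. The set $\{\sigma=j\}$ is a union of cubes $Q\in\mathcal Q_j$. For $i\ge j$, such a cube contains at most $C2^{(i-j)\gamma d}$ cubes of $\mathcal Q_i$, so

$$\int_Qv_i^{-1}d\mu\le Ct2^{-i}2^{(i-j)\gamma d}\le C\mu(Q)2^{-\theta(i-j)}.$$

By Jensen's inequality, $\sum_{i\ge j}\int_Qv_i^{-\rho}d\mu\le C\mu(Q)$. These cubes are disjoint, also for different $j$. Hence $\sum_j\int_{\{v_j>c\}}v_j^{-\rho}d\mu\le C$.

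Together with (3.4) and (3.5), this proves the tail bound. The moment bound follows from Minkowski's inequality. □

Let $g(z):=E(Y^2\mid X=z)$ and

$$g^*(x):=\sup_{s>0}\frac1{\mu(S_{x,s})}\int_{S_{x,s}}g\,d\mu.$$

For every $\mu$ one has the maximal inequality $\mu\{g^*>\lambda\}\le C\int g\,d\mu/\lambda$, with $C$ depending only on $d$ (Mattila (1995), Theorem 2.19). Thus $\int(g^*)^{7/8}d\mu\le C(EY^2)^{7/8}$. Hölder's inequality and Lemma 3.5 give

$$\int(g^*)^{3/4}(1+T)\,d\mu\le C(EY^2)^{3/4}.\tag{3.6}$$

As $K$ is a mixture of indicators of centred balls, $(A_hm)^2\le A_hg\le g^*$.

Let $\chi_n(x)$ be $1$ if the stage of $n$ has size at least $1$, and $0$ otherwise. Define $e_n$ by

$$m_n(x)=\chi_n(x)a_n(x)+e_n(x),\qquad a_n:=A_{h_n}m.\tag{3.7}$$

From one index to the next, the size at most doubles. So every passage of $\chi_n(x)$ from $0$ to $1$ begins a stage of size $1$. Hence $\chi_n(x)$ changes its value at most $2T(x)+1$ times.

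LEMMA 3.6. $\ E\,V_{3/2}\big((e_n(x))_n\big)^{3/2}\le Cg^*(x)^{3/4}T(x)$.

PROOF. Fix $x$ with $g^*:=g^*(x)<\infty$, and a stage $\Gamma\subset[M,2M)$, $M=2^j$, of size $t$. We use the submultiplicative norm $\|a\|_\Gamma:=\sup_\Gamma|a|+V_1(a;\Gamma)$.

Let $h'$ and $h''$ be the largest and the smallest bandwidth of the stage. For $n\in\Gamma$ and $i<2M$ put

$$k_i(n):=K_{h_n}(x-X_i)I_{[i\le n]},\qquad\kappa_i:=K_{h'}(x-X_i),$$

$$U_n:=\sum_iY_ik_i(n),\qquad Z_n:=\sum_ik_i(n).$$

Then

$$\|k_i\|_\Gamma\le3\kappa_i,\qquad\sum_iE\kappa_i\le2t,\qquad\sum_iE\kappa_iY_i^2\le2tg^*.\tag{3.8}$$

Moreover $Z^-\le Z_n\le Z^+$, where $Z^+:=\sum_i\kappa_i$, and $Z^-:=\sum_{i\le M}K_{h''}(x-X_i)$ has mean at least $t/2$. Set

$$\Lambda:=1+\frac{Z^+}{1+t}+\frac{1+t}{1+Z^-}.$$

Chernoff's bounds, in particular $P\{Z^-<t/4\}\le e^{-t/16}$, show $E\Lambda^7\le C$. If $\Lambda_i$ is formed without observation $i$, then $\Lambda/2\le\Lambda_i\le2\Lambda$.

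The denominator $z_n:=\max\{\delta,Z_n\}$ is at least $\delta(1+Z^-)/2$. Hence

$$\sup_\Gamma\frac1{z_n}\le\frac{C\Lambda}{1+t},\qquad\|1/z\|_\Gamma\le\frac{C\Lambda^3}{1+t}.$$

Also $\|U\|_\Gamma^2\le9Z^+\sum_i\kappa_iY_i^2$. Since $\Lambda_i$ is independent of $(X_i,Y_i)$,

$$E\|(m_n(x))_n\|_\Gamma^2\le\frac C{1+t}\sum_iE\Lambda_i^7\,E\kappa_iY_i^2\le\frac{Ctg^*}{1+t}.\tag{3.9}$$

Now let $t\ge1$. From $a_n=EU_n/EZ_n$, $EZ_n>t/2$ and (3.8) we get $\|a\|_\Gamma\le C\sqrt{g^*}$. Therefore $E\|e\|_\Gamma^2\le Cg^*$.

For independent processes $\xi_i$ on $\Gamma$ one has

$$E\sup_\Gamma\Big|\sum_i(\xi_i-E\xi_i)\Big|^2\le16\sum_iE\|\xi_i\|_\Gamma^2.\tag{3.10}$$

To see this, symmetrize with random signs, at the cost of a factor $4$, and condition on the $\xi_i$. Each $\xi_i$ is a convex combination of the functions $n\mapsto\pm\|\xi_i\|_\Gamma I_{[n\ge n']}$, $n'\in\Gamma$. By convexity it suffices to treat such functions. Order them by their jump points and apply Doob's inequality.

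We have

$$|e_n|\le\frac{C\Lambda}t\Big(|U_n-EU_n|+\sqrt{g^*}\,\big(|Z_n-EZ_n|+1\big)\Big).$$

So (3.8), (3.10) and the Cauchy-Schwarz inequality give $E\sup_\Gamma|e_n|\le C\sqrt{g^*/t}$.

Finally, for any stage,

$$V_{3/2}(e;\Gamma)^{3/2}+\sup_\Gamma|e|^{3/2}\le2\sup_\Gamma|e|^{1/2}\,\|e\|_\Gamma.$$

For $t\ge1$, the expectation of the right-hand side is at most $C(g^*)^{3/4}t^{-1/4}$. For $t<1$ we have $e_n=m_n$, and by (3.9) the expectation is at most $C(tg^*)^{3/4}$. Sum over the stages by Lemma 3.1 b). □

The last lemma combines truncation with the Efron-Stein (1981) inequality, as in Walk (2005).

LEMMA 3.7. *For all $\lambda>0$, $\ P\{\sup_n\|m_n\|_\mu^2>\lambda\}\le C\,EY^2/\lambda$.*

PROOF. Write $m_n=\sum_iW_{n,i}Y_i$, with $W_{n,i}=0$ for $i>n$. The weights are nonnegative with sum at most $1$, so $m_n^2\le\sum_iW_{n,i}Y_i^2$. Outside an event of probability at most

$$\sum_j2^{j+1}P\{Y^2>\lambda2^j\}\le4EY^2/\lambda,$$

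we have $Y_i^2\le\lambda M$ for all $M=2^j$ and $i<2M$.

Fix $M$ and put $\xi_i:=Y_i^2I_{[Y_i^2\le\lambda M]}$. Let $\mathcal A$ be the set of odd indices below $2M$, or the set of even ones. Let $\mathcal B$ consist of the indices up to $M$ of the other parity. Partition $\mathbb R^d$ into cubes $Q$ of diameter $rh_{2M}$, and put $\kappa_Q(z):=\sup_{x\in Q}K_{h_M}(x-z)$. Since $h_M\le Ch_{2M}$, (3.1) gives $\sum_Q\kappa_Q\le C$.

Let $d_Q$ be the indicator that $Q$ contains fewer than $M\mu(Q)/4$ of the points $X_i$, $i\in\mathcal B$. Then $Ed_Q\le2e^{-M\mu(Q)/16}$, and hence

$$E(\mu(Q)d_Q)^2\le C/M^2.\tag{3.11}$$

Define

$$\zeta_Q:=\max\Big\{\sum_{i\in\mathcal A}w_i\xi_i:\ 0\le w_i\le\kappa_Q(X_i)/\delta,\ \sum_{i\in\mathcal A}w_i\le1\Big\}.$$

For $M\le n<2M$ and $x\in Q$, the sum $\sum_{i\in\mathcal A}W_{n,i}(x)\xi_i$ is at most $\zeta_Q$. If $d_Q=0$, the denominator in (1.2) is at least $bM\mu(Q)/4$. Thus

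$$\max_{M\le n<2M}\int\sum_{i\in\mathcal A}W_{n,i}\xi_i\,d\mu\le\frac CM\sum_{i\in\mathcal A}\xi_i+F,\qquad F:=\sum_Q\mu(Q)d_Q\zeta_Q.\tag{3.12}$$

The families $(d_Q)$ and $(\zeta_Q)$ are independent. For $p=1,2$ we have $\zeta_Q^p\le\sum_{i\in\mathcal A}\kappa_Q(X_i)\xi_i^p/\delta$. With (3.11), this gives $EF\le C\,EY^2$.

Deleting observation $i$ changes $\zeta_Q$ by at most $\kappa_Q(X_i)\xi_i/\delta$. The Efron-Stein inequality, Minkowski's inequality and (3.11) therefore yield

$$E\operatorname{Var}\big(F\mid(d_Q)\big)\le C\,E\xi_1^2/M.$$

The $d_Q$ are nonincreasing functions of different multinomial counts, so they are nonpositively correlated (Joag-Dev and Proschan (1983)). Hence

$$\operatorname{Var}E\big(F\mid(d_Q)\big)\le\frac C{M^2}\sum_QE\zeta_Q^2\le C\,E\xi_1^2/M.$$

So the right-hand side of (3.12) has mean at most $C_1EY^2$ and variance at most $C\,E\xi_1^2/M$. We may assume $\lambda\ge4C_1EY^2$. By Chebyshev's inequality, the probability that it exceeds $\lambda/2$ for some $M$ and some parity is at most

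$$\frac C{\lambda^2}\sum_j2^{-j}E\big(Y^4I_{[Y^2\le\lambda2^j]}\big)\le\frac{C\,EY^2}\lambda.\qquad\square$$

PROOF OF THEOREM 2.1. Use (3.7). An $\varepsilon$-jump of $\chi_n(x)a_n(x)$ is either an $\varepsilon$-jump of $a_n(x)$, or it spans a change of $\chi_n(x)$. The latter requires $g^*(x)\ge\varepsilon^2$. Hence, by Lemma 3.1 a),

$$\nu_{2\varepsilon}\big((m_n(x))_n\big)\le\nu_\varepsilon\big((a_n(x))_n\big)+\frac{(2T(x)+1)g^*(x)^{3/4}+V_{3/2}(e(x))^{3/2}}{\varepsilon^{3/2}}.$$

Take expectations and integrate with respect to $\mu$. Since $(h_n)$ is monotone and $A_h$ preserves constants, Lemma 3.4 a) with $f=m-EY$ bounds the first term. Lemma 3.6 and (3.6) bound the second. □

PROOF OF THEOREM 2.2. a) Let $f_1,f_2,\dots$ be increments of $(m_n)$ over nonoverlapping ranges of indices, with $\|f_i\|_\mu\ge\varepsilon$. Then $|f_i|\le2L$ and $\int f_i^2I_{[|f_i|\ge\varepsilon/2]}d\mu\ge3\varepsilon^2/4$. Sorting the values $|f_i(x)|$ dyadically gives

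$$\frac34\varepsilon^2J_\varepsilon\le4\sum_\lambda\lambda^2\int\nu_\lambda\big((m_n(x))_n\big)\mu(dx),$$

where $\lambda$ runs through those of the numbers $\varepsilon/2,\varepsilon,2\varepsilon,\dots$ that do not exceed $2L$. By Theorem 2.1, each term has expectation at most $CL^2$. This settles case (K2).

In case (K1), use (3.7) and $|e_n|\le2L$. With Lemma 3.4 b),

$$\sum_i\|f_i\|_\mu^2\le C\|m\|_\mu^2+CL^2\int(1+T)\,d\mu+C\sqrt L\int V_{3/2}(e)^{3/2}d\mu.$$

By Lemmas 3.5 and 3.6, the right-hand side has expectation at most $CL^2$.

b) Write $m_n=m_n'+m_n''$, where $m_n'$ uses the responses $Y_iI_{[|Y_i|\le L]}$. If $\sup_n\|m_n''\|_\mu\le\varepsilon/4$, then every $\varepsilon$-jump of $(m_n)$ is an $\varepsilon/2$-jump of $(m_n')$. Apply a) and Markov's inequality to $(m_n')$, and Lemma 3.7 to $(m_n'')$.

For bounded responses, (1.1) is known whenever $h_n\to0$, $nh_n^d\to\infty$ and $K$ is regular in the sense of Devroye and Krzyżak (1989); see Walk (2005), Lemmas 3.7 and 3.11 a). Regularity follows from (3.1), and $nh_n^d\to\infty$ from Definition 2.2. Apply this to $(m_n')$, use our Lemma 3.7 for $(m_n'')$, and let $L\to\infty$. This gives (1.1). □

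PROOF OF THEOREM 2.3. Let $0<p\le1$, $L\ge12\varepsilon$ and $t:=\lfloor L^2/(72\varepsilon^2)\rfloor$. Put $Q:=[0,p]\times[0,1]^{d-1}$. Suppose $f$ vanishes outside $Q$ and $|f|\le L$. By the *model $f$* we mean the distribution with $X$ uniform on $[0,1]^d$, $Y=0$ outside $Q$, $Y\in\{-L,L\}$ on $Q$, and regression function $f$.

We construct random functions $f_0=0,f_1,\dots,f_t$ from nested finite partitions $\mathcal P_1,\dots,\mathcal P_t$ of $Q$. Attach independent symmetric signs to all their cells. On each cell of $\mathcal P_{i+1}$, obtain $f_{i+1}$ by adding $3\varepsilon$ times its sign to $f_i$ if $|f_i|\le L-3\varepsilon$ there. Otherwise put $f_{i+1}=f_i$. For $x\in Q$, the sequence $(f_i(x))$ is a stopped random walk. By Kolmogorov's inequality, it makes all $t$ steps with probability at least

$$1-\frac{9\varepsilon^2t}{(3L/4)^2}\ge\frac79.$$

Fix $\alpha>0$ and choose sample sizes and partitions alternately. Once $\mathcal P_1,\dots,\mathcal P_i$ are given, $f_i$ has finitely many possible values. So there is $n_i$, larger than the previous sample sizes, such that

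$$P\{|\tilde m_{n_i}(X)-f_i(X)|>\varepsilon/2\}\le\alpha\tag{3.13}$$

when the data come from the model $f_i$. If $i<t$, take $\mathcal P_{i+1}$ so fine that two of $X_1,\dots,X_{n_i}$ share a cell with probability at most $\alpha$.

Now let the data come from the model $f_t$. Condition on $X$, the design points and the signs of the first $i$ partitions. Suppose that no two of $X_1,\dots,X_{n_i}$ share a cell of $\mathcal P_{i+1}$. Then the continuations of the walks at these points are independent martingales. Hence $Y_1,\dots,Y_{n_i}$ are independent with means $f_i(X_1),\dots,f_i(X_{n_i})$, and have the same conditional law as in the model $f_i$. So (3.13) holds in the model $f_t$ with $2\alpha$ in place of $\alpha$.

For small $\alpha$, the event

$$\mathcal E:=\{|\tilde m_{n_i}(X)-\tilde m_{n_{i-1}}(X)|\ge2\varepsilon\ \text{ for }i=1,\dots,t\}$$

therefore has probability at least $7p/9-2\alpha(t+1)\ge3p/4$. Fix the signs so that $P(\mathcal E)\ge3p/4$ remains true. For this distribution, $EN_\varepsilon\ge3pt/4$.

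For b), take $p=L^{-q}$ and let $L\to\infty$.

For a), take $p=L=1$. With probability at least $2/3$, the conditional probability of $\mathcal E$ given the data is at least $1/4$, and then $J_\varepsilon\ge t$. Thus both expectations are at least $2t/3\ge1/(300\varepsilon^2)$. □

PROOF OF THEOREM 2.4. a) Sufficiency is Theorem 2.1. For necessity put $v_n:=nh_n^d$. If some integer $s\ge1$ satisfies $v_{2^sn}>2v_n$ for all $n$, then $v_{n'}/v_n\ge\frac12(n'/n)^{1/s}$ for $n'\ge n$, and $(h_n)$ is of power type. Otherwise, for every $s$ there is an $n$ with $v_{2^sn}\le2v_n$.

Let $X$ be uniform on a cube of volume $v_n$. Its side is at least $h_n$. For $n<i\le2^sn$ we have $1/i\le h_i^d/v_n\le2/i$. Given $X$, the events

$$\{\|X_i-X\|\le rh_i\}\qquad\text{and}\qquad\Big\{\sum_{j<i}K_{h_i}(X-X_j)\le4\int K(u)du\Big\}$$

are independent, with probabilities at least $c/i$ and $1/2$. If both occur, the weight of $Y_i$ in $m_i(X)$ is at least $\varepsilon:=b/(1+4\int K(u)du)$. Then at least one of the two values of $Y_i$ gives $|m_i(X)-m_{i-1}(X)|\ge\varepsilon$. Hence

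$$EN_\varepsilon\ge\sum_{n<i\le2^sn}\frac c{4i}\ge\frac{cs}8,$$

and $s$ is arbitrary.

b) Let $X=\lambda X'$ and $X_i=\lambda X_i'$ with $X',X_i'$ uniform on $[0,1]^d$. For fixed $i$ and $\lambda\to\infty$, $m_i(X)$ tends a.s. to the response of the nearest neighbor of $X'$ among $X_1',\dots,X_i'$. At step $i\ge2$, this response changes sign with probability $1/(2i)$. By Fatou's lemma,

$$\liminf_{\lambda\to\infty}EN_1\ge\sum_{i\ge2}\frac1{2i}=\infty.\qquad\square$$

## References

Bourgain, J. (1989). Pointwise ergodic theorems for arithmetic sets, *Publications Mathématiques de l'IHÉS*, **69**, 5–45.

Devroye, L. (1982). Any discrimination rule can have an arbitrarily bad probability of error for finite sample size, *IEEE Transactions on Pattern Analysis and Machine Intelligence*, **4**, 154–157.

Devroye, L. and Krzyżak, A. (1989). An equivalence theorem for $L_1$ convergence of the kernel regression estimate, *Journal of Statistical Planning and Inference*, **23**, 71–82.

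Devroye, L. and Wagner, T. J. (1980). Distribution-free consistency results in nonparametric discrimination and regression function estimation, *Annals of Statistics*, **8**, 231–239.

Efron, B. and Stein, C. (1981). The jackknife estimate of variance, *Annals of Statistics*, **9**, 586–596.

Einmahl, U. and Mason, D. M. (2005). Uniform in bandwidth consistency of kernel-type function estimators, *Annals of Statistics*, **33**, 1380–1403.

Györfi, L., Kohler, M., Krzyżak, A. and Walk, H. (2002). *A Distribution-free Theory of Nonparametric Regression*, Springer-Verlag, New York.

Hansmann, M., Kohler, M. and Walk, H. (2019). On the strong universal consistency of local averaging regression estimates, *Annals of the Institute of Statistical Mathematics*, **71**, 1233–1263.

Hjort, N. L. and Fenstad, G. (1992). On the last time and the number of times an estimator is more than $\varepsilon$ from its target value, *Annals of Statistics*, **20**, 469–489.

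Joag-Dev, K. and Proschan, F. (1983). Negative association of random variables with applications, *Annals of Statistics*, **11**, 286–295.

Jones, R. L., Kaufman, R., Rosenblatt, J. M. and Wierdl, M. (1998). Oscillation in ergodic theory, *Ergodic Theory and Dynamical Systems*, **18**, 889–935.

Jones, R. L., Seeger, A. and Wright, J. (2008). Strong variational and jump inequalities in harmonic analysis, *Transactions of the American Mathematical Society*, **360**, 6711–6742.

Kachurovskii, A. G. (1996). The rate of convergence in ergodic theorems, *Russian Mathematical Surveys*, **51**, 653–703.

Kozek, A. S., Leslie, J. R. and Schuster, E. F. (1998). On a universal strong law of large numbers for conditional expectations, *Bernoulli*, **4**, 143–165.

Lépingle, D. (1976). La variation d'ordre $p$ des semi-martingales, *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, **36**, 295–316.

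Łochowski, R. M. and Miłoś, P. (2013). On truncated variation, upward truncated variation and downward truncated variation for diffusions, *Stochastic Processes and their Applications*, **123**, 446–474.

Mattila, P. (1995). *Geometry of Sets and Measures in Euclidean Spaces*, Cambridge University Press, Cambridge.

Nazarov, F., Treil, S. and Volberg, A. (2003). The $Tb$-theorem on non-homogeneous spaces, *Acta Mathematica*, **190**, 151–239.

Pisier, G. and Xu, Q. (1988). The strong $p$-variation of martingales and orthogonal series, *Probability Theory and Related Fields*, **77**, 497–514.

Spiegelman, C. and Sacks, J. (1980). Consistent window estimation in nonparametric regression, *Annals of Statistics*, **8**, 240–246.

Stone, C. J. (1977). Consistent nonparametric regression, *Annals of Statistics*, **5**, 595–645.

Walk, H. (2005). Strong universal consistency of smooth kernel regression estimates, *Annals of the Institute of Statistical Mathematics*, **57**, 665–685.

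Zorin-Kranich, P. (2020). Variational truncations of singular integrals on spaces of homogeneous type, arXiv:2009.04541.
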